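# ZERO-CORRECTED CROSS-VALIDATION OF SMOOTHNESS IN DENSITY DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Can a penalty chosen from the data give the Smoothness-Penalized Deconvolution (SPeD) estimator a smaller mean error than the best fixed penalty, by a factor that persists as the sample grows? We show that it can when the characteristic function of the errors has real zeros, as it does for uniform and triangular errors. We introduce an unbiased criterion, zero-corrected cross-validation (ZCV), whose minimizer asymptotically attains the smallest integrated squared error available for the observed sample. This requires no smoothness of the target density. Ordinary cross-validation has the same property if and only if the order of the penalty does not exceed an explicit threshold. Above the threshold, its error diverges with positive limiting probability for every target, while ZCV beats the best fixed penalty by a constant factor whenever the optimal risk decays like a power of the sample size. We also show that the shifted risk has a minimum variance unbiased estimator if and only if there are no real zeros.

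*Key words and phrases:* Cross-validation, deconvolution, integrated squared error, penalty parameter, uniform errors, Watson's statistic

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+E$, where the summands are independent, $X$ has an unknown density $f$, and $E$ has a known density $g$. The data then have density $h=g*f$. The SPeD estimator of $f$ (Yang et al., 2020; Kent and Ruppert, 2024) penalizes the $\nu$th derivative of the estimate with a weight $\alpha$. Rules for choosing $\alpha$ are usually compared with the fixed value that minimizes the mean integrated squared error (MISE).

Kent (2024) finds that cross-validation (CV) chooses $\alpha$ badly, and proposes a stabilized criterion (SCV). In one setting of his Table 1, the resulting rule has a MISE 2% *below* that of the best fixed penalty. We ask whether such a gain can be systematic, and whether it can survive as $n\to\infty$.

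Classical theory suggests that it cannot. Without measurement error, CV asymptotically minimizes the integrated squared error (ISE) (Stone, 1984). But the ISE and the MISE agree to first order, so adapting to the particular sample brings only a second-order gain (Hall and Marron, 1987; Hall and Johnstone, 1992). In deconvolution the ISE need not concentrate, as Holzmann and Boysen (2006) showed for supersmooth errors. To profit from this, one must be able to observe its fluctuations.

Kent's assumptions allow the Fourier transform $\tilde g$ to vanish on a null set, and at such zeros the fluctuations can be observed. If $\tilde g(t)=0$, the empirical characteristic function at $t$ is pure noise, whatever $f$ may be. These are also the frequencies near which SPeD amplifies noise the most.

The closest earlier work is that of Hall and Meister (2007), on a ridge estimator similar to SPeD. Suppose that $\tilde g$ decays like $|t|^{-a}$ and has periodic zeros of order $\mu$, and let $\nu$ denote their ridge exponent. They attain the rate $n^{-1/(2\mu)}$ for smooth targets by taking
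$$\nu>\frac{\mu+a}{2\mu-1}.\tag{1.1}$$
Their Theorem 4.4 proves the optimality of CV only for $\nu<(2\mu+a)/(4\mu-1)$, under smoothness conditions on $f$. For errors without zeros, see also Hesse (1999) and Youndjé and Wells (2002).

In Section 2 we add to CV a term of mean zero that reads the noise at the zeros. In Section 3 we prove that the new criterion asymptotically minimizes the ISE for every $\nu$, and that CV fails to do so exactly when (1.1) holds. In that same range, we answer the question above in the affirmative. We also correct the minimum variance claim of Kent (2024, Proposition 4), which is false when $\tilde g$ has a zero.

Our results concern the tuning of SPeD. Other estimators can have faster rates under tail conditions on $f$ (Meister, 2008; Belomestny and Goldenshluger, 2021). Normal errors have no zeros, so we do not account for the particular entry in Kent's table.

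### 1.1 The Estimator

Write $\tilde f(t)=\int e^{-itx}f(x)\,dx$, $\tilde P_n(t)=n^{-1}\sum_j e^{-itY_j}$ and $\langle F\rangle=(2\pi)^{-1}\int F(t)\,dt$. Throughout, $f\in L_2$, $\tilde g\ne0$ almost everywhere, $\nu\ge1$ is an integer, and $n\ge2$. Constants in $\lesssim$ and $\asymp$ may depend on $f,g,\nu$, but not on $n$ or on $\alpha\in(0,1]$.

**Definition 1.** Put
$$u=u_\alpha(t)=\frac1{|\tilde g(t)|^2+\alpha t^{2\nu}},\qquad w=|\tilde g|^2u,\qquad \tilde\varphi=\overline{\tilde g}\,u .$$
The *SPeD estimator* $f_n^\alpha$ has Fourier transform $\tilde\varphi\tilde P_n$. Its errors are $\mathrm{ISE}(\alpha)=\|f_n^\alpha-f\|^2$ and $\mathrm{MISE}(\alpha)=\mathbb E\,\mathrm{ISE}(\alpha)$. The risk of the best fixed penalty is $\rho_n=\inf_{\alpha>0}\mathrm{MISE}(\alpha)$.

With $\xi=\tilde P_n-\tilde h$, define the following functions of $\alpha$:
$$B=\langle(1-w)^2|\tilde f|^2\rangle,\qquad V=\langle wu\rangle,\qquad M=B+V/n,$$
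$$N=\langle wu|\xi|^2\rangle,\qquad H=\operatorname{Re}\langle(1-w)\tilde\varphi\,\xi\,\overline{\tilde f}\,\rangle .$$

**Proposition 1.**

(i) $\mathrm{ISE}=B+N-2H$ with $H^2\le BN$, and $0\le M-\mathrm{MISE}\le\|f\|^2/n$.

(ii) $V$ and $N$ decrease in $\alpha$. $B$ increases, with $B(0+)=0$, $B\le\|f\|^2$, and $B(x\alpha)\le x^2B(\alpha)$ for $x\ge1$. Also $B\gtrsim\alpha^2$ and $V\lesssim1/\alpha$, so that
$$V/n\lesssim n^{-1/4}M\qquad\text{for } n^{-1/4}\le\alpha\le1.\tag{1.2}$$

(iii) With $\partial=\alpha\,d/d\alpha$, we have $\partial u=-(1-w)u$ and $\partial w=-(1-w)w$. If $\alpha\le\alpha'$, then $0\le u_\alpha-u_{\alpha'}\le u_\alpha(1-w_{\alpha'})$.

*Proof of Proposition 1.* For (i), use $\tilde f_n^\alpha-\tilde f=\tilde\varphi\xi-(1-w)\tilde f$ and $\mathbb E|\xi|^2=(1-|\tilde h|^2)/n$. For (ii), note that $u$, $w$ and $(1-w)/\alpha$ decrease in $\alpha$, that $w\to1$ almost everywhere as $\alpha\to0$, and that $u\lesssim\alpha^{-1}(1+t^2)^{-\nu}$. Part (iii) follows from $1-w=\alpha t^{2\nu}u$. ∎

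## 2. Cross-Validation of the Error

### 2.1 Ordinary and Stabilized Cross-Validation

Let $\operatorname{avg}$ denote the average over ordered pairs $j\ne l$, and put $Q_n(t)=\operatorname{avg}\,e^{-itY_j+itY_l}$. In Fourier form, the criteria of Kent (2024) are
$$\mathrm{CV}_n(\alpha)=\|f_n^\alpha\|^2-2\langle uQ_n\rangle,\qquad 
\mathrm{SCV}_n(\alpha,m)=\frac Vm+\Big\langle\Big(\frac{m-1}m\,w-2\Big)uQ_n\Big\rangle .$$
The second is unbiased for $R(\alpha,m)=\mathbb E\|f_m^\alpha-f\|^2-\|f\|^2$, and it equals the first when $m=n$.

### 2.2 Zero-Corrected Cross-Validation

Suppose that the positive zeros of $\tilde g$ are $t_1<t_2<\cdots$, with $t_k\to\infty$. Set $t_{-k}=-t_k$ and $t_0=0$. Let $I_k$ be the interval of points whose nearest $t_j$ is $t_k$, and write $t^\circ=t_k$ for $t\in I_k$.

In $Q_n$, the held-out observation supplies $e^{itY_l}$ as an estimate of $\overline{\tilde h(t)}$. The estimand vanishes at each zero of $\tilde g$, but the estimate does not. Subtracting $e^{it^\circ Y_l}$ repairs this without introducing bias.

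**Definition 2.** The *zero-corrected cross-validation criterion* is
$$\mathrm{ZCV}_n(\alpha)=\|f_n^\alpha\|^2-2\operatorname{Re}\langle u(Q_n-Q_n^\circ)\rangle,\qquad Q_n^\circ(t)=\mathbf 1\{t^\circ\neq0\}\operatorname{avg}\,e^{-itY_j+it^\circ Y_l}.$$
We write $\hat\alpha_{\rm ZCV}$ and $\hat\alpha_{\rm CV}$ for minimizers of the respective criteria over $\mathcal A_n=[n^{-3},1]$.

No auxiliary sample size or assumed rate of convergence is needed.

### 2.3 Relationship between the Criteria and the ISE

Let $e_j(t)=e^{-itY_j}-\tilde h(t)$ and $d_j(t)=e_j(t)-e_j(t^\circ)$. For $x\in\{e,d\}$, put
$$\xi_x=\frac1n\sum_jx_j,\qquad U_x=\operatorname{avg}\,e_j\overline{x_l},\qquad \Delta_x(\alpha)=\operatorname{Re}\big\langle u\,(\tilde h\,\overline{\xi_x}+U_x)\big\rangle .$$
Thus $\xi_e=\xi$ and $\xi_d(t)=\xi(t)-\xi(t^\circ)$.

**Proposition 2.** We have
$$\mathrm{CV}_n=\mathrm{ISE}-\|f\|^2-2\Delta_e,\qquad \mathrm{ZCV}_n=\mathrm{ISE}-\|f\|^2-2\Delta_d .$$
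In particular, $\mathbb E\,\mathrm{ZCV}_n(\alpha)=R(\alpha,n)$.

*Proof of Proposition 2.* By Parseval's identity, $\int f_n^\alpha f=\langle u\tilde P_n\overline{\tilde h}\rangle$. Also
$$Q_n-\tilde P_n\overline{\tilde h}=\operatorname{avg}\,(\tilde h+e_j)\overline{e_l}=\tilde h\,\overline{\xi_e}+U_e.$$
Now $e_l(0)=0$, and $e_l(t_k)=e^{-it_kY_l}$ for $k\ne0$. So subtracting $Q_n^\circ$ replaces $e_l$ by $d_l$. Both $\xi_d$ and $U_d$ have mean zero. ∎

The weight $u$ has tall, narrow peaks at the zeros. The integrand of $\Delta_d$ vanishes at these points, while that of $\Delta_e$ does not.

## 3. Theory for $\mathrm{ZCV}_n(\alpha)$

Proposition 4 of Kent (2024) asserts that no unbiased estimator of $R(\alpha,m)$ has smaller variance than SCV. Its proof takes the Fourier transform of a function that need not be integrable, and such a transform can be supported on a null set. The correct statement is as follows.

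**Proposition 3.** Fix $\alpha>0$, $m\ge1$ and $n\ge2$, and let $f$ range over all square-integrable densities. If $\tilde g$ has no real zero, then $\mathrm{SCV}_n(\alpha,m)$ is the uniformly minimum variance unbiased estimator of $R(\alpha,m)$. If $\tilde g$ has a real zero, no such estimator exists.

All remaining results use the following conditions.

**Assumptions.**

- **(A1)** $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}g<\infty$, and $\mathbb E|Y|^\varepsilon<\infty$ for some $\varepsilon\in(0,1]$.
- **(A2)** The zeros satisfy $t_{k+1}-t_k\asymp1$. For some $a>0$ and some integer $\mu\ge1$,
$$|\tilde g(t)|\asymp(1+|t|)^{-a}\min_{k\ne0}|t-t_k|^\mu\qquad(t\in\mathbb R),$$
and $c_k=\lim_{t\to t_k}\tilde g(t)/(t-t_k)^\mu$ exists for each $k\ne0$.

The conditions on $g$ hold for convolution powers of a uniform density, for bounded symmetric beta densities, and for their convolutions with a Laplace density. The zeros need not be periodic. We say that events hold *with overwhelming probability* if their probability is $1-O(n^{-A})$ for every $A$.

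**Theorem 1.** There is $c>0$ such that, with overwhelming probability,
$$\mathrm{ISE}(\hat\alpha_{\rm ZCV})\le(1+n^{-c})\inf_{\alpha>0}\mathrm{ISE}(\alpha).$$
Hence $\mathrm{ISE}(\hat\alpha_{\rm ZCV})/\inf_\alpha\mathrm{ISE}(\alpha)\to1$ almost surely. Moreover,
$$\mathbb E\,\mathrm{ISE}(\hat\alpha_{\rm ZCV})=(1+O(n^{-c}))\,\mathbb E\inf_{\alpha>0}\mathrm{ISE}(\alpha).$$

So no rule for choosing $\alpha$ is asymptotically better, even one that knows $f$. The comparison with fixed penalties and with CV is governed by
$$\gamma=2\nu-\frac{a+\nu}{\mu}.$$
Condition (1.1) says that $\gamma>1$. In that case, define weights
$$p_k\propto|c_k|^{-1/\mu}|t_k|^{\nu/\mu-2\nu}\asymp|k|^{-\gamma},\qquad\sum_{k\ne0}p_k=1,$$
and the observable statistics
$$Z_{n,k}=\sqrt n\,\tilde P_n(t_k),\qquad W_n=\sum_{k\ne0}p_k|Z_{n,k}|^2 .$$
The $Z_{n,k}$ have mean zero, variance one and bounded fourth moments. By the central limit theorem and truncation of the series, $W_n$ is bounded in $L_2$ and converges in distribution to $W=\sum p_k|Z_k|^2$, where $(Z_k)$ is a centered complex Gaussian sequence. As the squared norm of a centered Gaussian vector with $\mathbb EW=1$, the limit has a continuous law with support $[0,\infty)$.

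Let $r(\tau)=\min_{0<\alpha\le1}\{B(\alpha)+\tau V(\alpha)\}$. This function is increasing and concave, and we will see that $\rho_n\sim r(1/n)$. The next theorem reflects the fact that the noise in the estimate is that of a sample of size $n/W_n$.

**Theorem 2.** Let $\gamma>1$, and put $\lambda_n=\mathbb E\,\mathrm{ISE}(\hat\alpha_{\rm ZCV})/\rho_n$. Then
$$\lambda_n\le\frac{\mathbb E\,r(W/n)}{r(1/n)}+o(1).\tag{3.1}$$
Furthermore:

(i) If $\rho_n=O(n^{-q})$ for some $q>0$, then $\liminf\lambda_n<1$.

(ii) If $\rho_n$ is regularly varying with index $-q$, where $0<q<1$, then $\limsup\lambda_n\le\mathbb EW^q<1$.

(iii) Suppose that $\sum_k|k|^{(a+\nu)/\mu}\sup_{I_k}|\tilde f|^2<\infty$, and that $\tilde f(t_k)\ne0$ for some $k\neq0$. Then (ii) applies with $q=1/(2\mu)$. If $\mu$ is odd, then $\lambda_n\to\mathbb EW^{1/(2\mu)}$.

Ordinary CV also responds to $W_n$, but with the wrong sign: the noisier the sample, the more it favors small penalties.

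**Proposition 4.** Let $\gamma>1$. For every fixed sample, as $\alpha\to0$,
$$\frac{\mathrm{ZCV}_n(\alpha)}{V(\alpha)}\to\frac{W_n}n,\qquad 
\frac{\mathrm{SCV}_n(\alpha,m)}{V(\alpha)}\to\frac1m-\Big(4\mu-1+\frac1m\Big)\frac{W_n-1}{n-1}.$$
Thus $\mathrm{SCV}_n(\alpha,m)\to-\infty$ if
$$W_n>1+\frac{n-1}{(4\mu-1)m+1},$$
and $\mathrm{SCV}_n(\alpha,m)\to+\infty$ under the reverse strict inequality. Also,
$$\frac{\operatorname{Var}\mathrm{CV}_n(\alpha)}{\operatorname{Var}\mathrm{ZCV}_n(\alpha)}\to\Big(\frac{(4\mu-1)n+1}{n-1}\Big)^2>9 .$$

Taking $m\ll n$ makes this collapse unlikely by suppressing the influence of $W_n$. ZCV instead gives $W_n$ its correct weight.

**Theorem 3.** If $\gamma\le1$, then $\mathrm{ISE}(\hat\alpha_{\rm CV})/\rho_n$ and $\inf_{\alpha>0}\mathrm{ISE}(\alpha)/\rho_n$ both tend to one in probability. If $\gamma>1$, then
$$\mathbb P\big(\mathrm{ISE}(\hat\alpha_{\rm CV})>n^{1/4}\big)\to\mathbb P\Big(W>\frac{4\mu}{4\mu-1}\Big)\in(0,1).$$

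In both examples below, $E$ is a sum of $\mu$ independent uniform variables on $[-\frac12,\frac12]$. Then $t_k=2\pi k$, $a=\mu$ and $p_k\propto|k|^{-\gamma}$. The statistic $W_n$ depends only on the fractional parts of the data, which are uniform whatever $f$ is. When $\gamma=2$, $W_n/12$ is exactly Watson's (1961) statistic for testing their uniformity, and
$$\mathbb P(W>y)=2\sum_{j\ge1}(-1)^{j-1}e^{-j^2\pi^2y/6}.$$

**Example 1 (Uniform errors).** Here $\gamma=\nu-1$, so CV is asymptotically optimal for $\nu=1,2$ and for no larger $\nu$. For $\nu=3$, its error diverges with limiting probability $\mathbb P(W>4/3)\approx0.223$. For every target in Theorem 2(iii), including every normal density, ZCV then has
$$\lambda_n\to\mathbb E\sqrt W=\sqrt{6/\pi}\,\log2\approx0.958 .$$
As $\nu\to\infty$, the law of $W$ tends to the standard exponential law, and the limiting ratio tends to $\sqrt\pi/2\approx0.886$.

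**Example 2 (Triangular errors).** Here $\gamma=3\nu/2-1$, so the second-derivative penalty is already above the threshold. With $\nu=2$, the error of CV diverges with limiting probability $\mathbb P(W>8/7)\approx0.304$, for every target satisfying (A1).

## 4. Appendix

### 4.1 Proofs of Results

Lemma 1 gives $V\gtrsim\alpha^{-1/2}$, so $M\gtrsim n^{-4/5}$. By Proposition 1, $\mathrm{MISE}/M\to1$ uniformly on $(0,1]$, and $\rho_n\sim r(1/n)\to0$. Let $\alpha^*$ minimize $M$ on $(0,1]$. Since $M(n^{-3})\gtrsim\sqrt n$ and $V$ is decreasing, $\alpha^*\in\mathcal A_n$ for large $n$.

*Proof of Proposition 3.* Let $b$ be the standard normal density, $h_0=g*b$, and $\mathcal Z$ the zero set of $\tilde g$.

If a statistic $S$ is integrable under every $f$, then $\int|S(y)|\prod_jh_0(y_j-x_j)\,dy$ is bounded in $x\in\mathbb R^n$. Otherwise, choose $x^{(i)}$ at which it exceeds $4^{in}$. The bounded density $f=\sum_{i\ge1}2^{-i}n^{-1}\sum_jb(\cdot-x^{(i)}_j)$ then gives $\mathbb E|S|=\infty$. As $h_0$ is positive and continuous, $S$ is therefore uniformly locally integrable. Call the support of its distributional Fourier transform its *spectrum*.

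Wiener's theorem (Rudin, 1991, Theorem 9.3) states that if $\psi$ is bounded, $\kappa$ is integrable and $\psi*\kappa=0$, then the spectrum of $\psi$ lies in $\{\tilde\kappa=0\}$. It extends to uniformly locally integrable $\psi$ on convolving first with a normal density. Its use in questions of completeness is classical; see Mattner (1993).

Let $S$ be symmetric and unbiased, and put $\psi=S-\mathrm{SCV}_n(\alpha,m)$. For $f=\sum_{j=1}^n\theta_jb(\cdot-x_j)$, the mean $\mathbb E\psi$ is a homogeneous polynomial in $\theta$ that vanishes on the simplex, hence everywhere. Its coefficient of $\theta_1\cdots\theta_n$ shows that $\int\psi(y)\prod_jh_0(y_j-x_j)\,dy=0$ for all $x$. So the spectrum of $\psi$ lies in
$$\{s\in\mathbb R^n:\ s_j\in\mathcal Z\text{ for some }j\}.\tag{4.1}$$
If $\mathcal Z$ is empty, then $\psi=0$ almost everywhere. Symmetrizing an unbiased estimator does not increase its variance, so the first claim follows.

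Now let $z\in\mathcal Z$, and suppose that $S$ has uniformly minimum variance. We may take $S$ symmetric. It is uncorrelated with every bounded unbiased estimator of zero, in particular with $e^{-izY_1}\chi(Y_2,\dots,Y_n)$ for bounded $\chi$. Taking $f=b(\cdot-x_1)$ gives
$$\int S(y)e^{-izy_1}h_0(y_1-x_1)\,dy_1=0\quad\text{for almost all }(y_2,\dots,y_n).$$
Integrate against $\prod_{j\ge2}b(y_j-x_j)$ and apply Wiener's theorem. This places the spectrum of $S$ in $\{s_1\in z+\mathcal Z\}$.

The spectrum of SCV therefore lies in the union of this set and (4.1). But it contains every point $(t,-t,0,\dots,0)$, because $(\frac{m-1}mw-2)u<0$ everywhere. Since $\mathcal Z$ is a symmetric null set that does not contain $0$, this is a contradiction. ∎

*Proof of Theorem 1.* Work on the events of Lemma 3(i) and (ii), with $\theta=\min(c/2,1/4)$.

First we show that the infimum of the ISE is attained in $\mathcal A_n$ for large $n$. We have $\mathrm{ISE}(n^{-1/2})\le2B(n^{-1/2})+2N(n^{-1/2})\to0$. For $\alpha>1$,
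$$\mathrm{ISE}(\alpha)^{1/2}\ge B(1)^{1/2}-N(1)^{1/2},$$
which stays away from zero. For $\alpha<n^{-3}$,
$$\mathrm{ISE}(\alpha)^{1/2}\ge N(n^{-3})^{1/2}-\|f\|\ge\mathrm{ISE}(n^{-3})^{1/2}-2\|f\|\to\infty .$$

Next, $|\Delta_d(\alpha)-\Delta_d(\alpha^*)|\le n^{-c/2}\,\mathrm{ISE}(\alpha)$ on $\mathcal A_n$. By Proposition 2,
$$(1-2n^{-c/2})\,\mathrm{ISE}(\hat\alpha_{\rm ZCV})\le(1+2n^{-c/2})\,\mathrm{ISE}(\alpha)\qquad(\alpha\in\mathcal A_n).$$
This proves the first claim with a smaller $c$. The Borel–Cantelli lemma gives the second.

Finally, $\mathrm{ISE}\lesssim V+1\lesssim n^3$ on $\mathcal A_n$ for every sample, while $\inf\mathrm{ISE}\gtrsim n^{-2}$ on the events above. The complement of these events therefore contributes negligibly to the mean. ∎

*Proof of Theorem 2.* By Theorem 1, it suffices for (3.1) to bound $\mathbb E\inf\mathrm{ISE}$. Note that $r(y\tau)\le\max(1,y)\,r(\tau)$.

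Fix $\eta\in(0,1)$. Partition $[\eta,1/\eta]$ into finitely many intervals $J_i$, $i\geq1$, whose right endpoints $y_i$ are at most $1+\eta$ times their left endpoints. Let $J_0$ be the rest of $[0,\infty)$, and put $y_0=1$. Let $\alpha_i$ attain $r(y_i/n)$. Then $M(\alpha_i)=O(\rho_n)$, and $\alpha_i\in\mathcal A_n$ for large $n$. Lemma 4 gives
$$\mathrm{ISE}(\alpha_i)=B(\alpha_i)+W_nV(\alpha_i)/n-2\operatorname{Re}\sum_kz_k(\alpha_i)Z_{n,k}+o_p(\rho_n).$$
By Lemmas 2 and 4, the left side and the explicit terms are $O(\rho_n)$ in $L_2$. So the remainder is $o(\rho_n)$ in $L_1$.

We claim that the linear term has mean $o(\rho_n)$ on $\{W_n\in J_i\}$. Every subsequence has a further subsequence along which all the $z_k(\alpha_i)/\rho_n$ converge. By (4.4), the terms with $|k|>K$ contribute at most a constant times
$$\rho_n\Big(\sum_{|k|>K}p_k|Z_{n,k}|^2\Big)^{1/2},$$
and the second factor tends to zero in $L_2$ as $K\to\infty$, uniformly in $n$. Hence $W_n$ and the normalized linear term converge jointly to $W$ and a linear form in $(Z_k)$. Replacing $(Z_k)$ by $(-Z_k)$ preserves its law, leaves $W$ unchanged, and changes the sign of the form. The claim follows by uniform integrability.

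Using the penalty $\alpha_i$ when $W_n\in J_i$, we obtain
$$\begin{aligned}\mathbb E\inf\mathrm{ISE}&\le\sum_i\mathbb E\big[B(\alpha_i)+WV(\alpha_i)/n;\ W\in J_i\big]+o(\rho_n)\\
&\le(1+\eta)\,\mathbb E\,r(W/n)+r(1/n)\,\mathbb E[1+W;\ W\in J_0]+o(\rho_n).\end{aligned}$$
Letting $\eta\to0$ proves (3.1). For the remaining parts, put $\psi_n(y)=r(y/n)/r(1/n)\le1+y$.

**Part (i):** Infinitely many $n$ satisfy $\psi_n(1/2)\le2^{-q/2}$, since otherwise $\rho_n=O(n^{-q})$ would fail along a geometric sequence. Along a subsequence of these $n$, the functions $\psi_n$ converge pointwise to a concave nondecreasing $\psi$ with $\psi(1/2)<\psi(1)=1$.

For $y\ge1$, use the penalty $y^{2/5}\alpha^*$, which is at most one for large $n$. Proposition 1(ii) and Lemma 1(v) give $\psi(y)\lesssim y^{4/5}$. So $\psi$ is not affine. Since $W$ has full support, Jensen's inequality gives $\mathbb E\psi(W)<1$. Now apply dominated convergence in (3.1).

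**Part (ii):** Here $\psi_n(y)\to y^q$, and the same two steps apply.

**Part (iii):** Put $q=1/(2\mu)$. In the notation of Lemma 1, $B_0\lesssim\alpha^2$, and $B_k\lesssim\delta_k\sup_{I_k}|\tilde f|^2$ for $k\neq0$. By the substitution (4.2), $\alpha^{-q}B_k$ tends to a positive multiple of $|\tilde f(t_k)|^2$. Dominated convergence gives $B\sim b_*\alpha^q$ with $b_*>0$. As $V\sim v_*\alpha^{q-1}$, the function $r(\tau)$ is asymptotic to a constant times $\tau^q$.

If $\mu$ is odd, then $\int s^\mu(1+s^{2\mu})^{-2}ds=0$. The same substitution then shows that $\sqrt n\,z_k=o(\sqrt{BV})$ as $\alpha\to0$, for each $k$. Use (4.4) for the tail of the series, and (1.2) for $\alpha\geq n^{-1/4}$. We find that $H=o_p(M)$ uniformly on $\mathcal A_n$. Since $1/W_n=O_p(1)$,
$$\mathrm{ISE}(\hat\alpha_{\rm ZCV})\ge(1+o_p(1))\,r(W_n/n).$$
Fatou's lemma gives $\liminf\lambda_n\ge\mathbb EW^q$. ∎

*Proof of Proposition 4.* Apply Lemma 1(v), noting that
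$$Q_n(t_k)=Q_n^\circ(t_k)=\frac{|Z_{n,k}|^2-1}{n-1}\qquad(k\ne0).$$
This gives both limits, and $V\to\infty$ gives the assertions about divergence. Both criteria are bounded by a constant times $V$, so the normalized variances converge as well. Finally, $\operatorname{Var}W_n>0$, because $W_n$ has mean one and is close to $n$ when the observations are close together. ∎

*Proof of Theorem 3.* For $\gamma\le1$, combine Proposition 2 with Lemma 3(iii). We saw in the proof of Theorem 1 that the infimum may be restricted to $\mathcal A_n$.

Let $\gamma>1$. Since $Q_n=(n|\tilde P_n|^2-1)/(n-1)$,
$$\mathrm{CV}_n=\langle(w-2)u|\tilde P_n|^2\rangle+\frac2{n-1}\langle u(1-|\tilde P_n|^2)\rangle .$$
Substitute $\tilde P_n=\tilde h+\xi$. The terms containing only $\tilde h$ are bounded, and the mixed terms are $O(\sqrt N)$ by Cauchy–Schwarz. Put $x=V(\alpha)/n$ and $\Gamma_n=4\mu-(4\mu-1)W_n$. Lemmas 1(v) and 4 give, uniformly on $\mathcal A_n$,
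$$\mathrm{CV}_n=\Gamma_nx+O_p(1+\sqrt x)+o_p(x),\qquad \mathrm{ISE}=W_nx+O_p(1+\sqrt x)+o_p(x).$$

Fix $\eta>0$. On $\{\Gamma_n\ge\eta\}$, comparison with $\alpha=1$ shows that the minimizer has $x=O_p(1)$, and hence $\mathrm{ISE}=O_p(1)$. On $\{\Gamma_n\le-\eta\}$, compare with $\alpha=n^{-3}$. Outside an event of vanishing probability, the minimizer has $x\ge V(n^{-3})/(2n)\gtrsim\sqrt n$, and so $\mathrm{ISE}>n^{1/4}$. Let $n\to\infty$ and then $\eta\to0$, using the continuity of the law of $W$. ∎

### 4.2 Lemmas

Put $\beta=1-1/(2\mu)\geq1/2$ and $T=\alpha^{-1/(2a+2\nu)}$. Let $A_k$, $V_k$ and $B_k$ be the contributions of $I_k$ to $\langle u\rangle$, $V$ and $B$, so that $V_k\le A_k$. A superscript $K$ restricts the integrals defining a quantity to $\bigcup_{|k|\ge K}I_k$.

**Lemma 1.** There are $c,C>0$ such that the following hold for $0<\alpha\le1$.

(i) $\langle u\rangle\asymp V\asymp\alpha^{-\beta}\sum_{1\le k\le T}k^{-\gamma}$. Also $A_0\lesssim1$, and $A_k\lesssim V/|k|$ for $k\ne0$.

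(ii) For integers $K\ge1$, we have $\max_{|k|\ge K}V_k\lesssim V^K/K$ and $V^K\gtrsim K^{-C}V$.

(iii) $\sum_{|k|\le\sqrt T}\int_{I_k}u\,|t-t_k|^{\varepsilon/2}dt\lesssim\alpha^cV$. If $\gamma>1$, the sum may be extended to all $k$.

(iv) If $\gamma\le1$, then $\max_kA_k\lesssim V/\log(e/\alpha)$.

(v) If $\gamma>1$, then $A_k\lesssim p_kV$ for $k\neq 0$. As $\alpha\to0$, we have $V\sim v_*\alpha^{-\beta}$ with $v_*>0$, $V_k/V\to p_k$ and $A_k/V\to2\mu p_k$. For bounded $F$ that is continuous at the zeros,
$$\langle wuF\rangle/V\to\sum_kp_kF(t_k),\qquad\langle uF\rangle/V\to2\mu\sum_kp_kF(t_k).$$

*Proof of Lemma 1.* On $I_0$, $u\asymp1$. For $k\ne0$, substitute
$$t=t_k+\delta_ks,\qquad\delta_k=\big(\alpha t_k^{2\nu}/|c_k|^2\big)^{1/(2\mu)}\asymp(|k|/T)^{(a+\nu)/\mu}.\tag{4.2}$$
By (A2), $|\tilde g|^2/(\alpha t^{2\nu})\asymp s^{2\mu}$ on $I_k$, uniformly in $k$. For fixed $k$ and $s$, this ratio tends to $s^{2\mu}$ as $\alpha\to0$. It follows that
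$$A_k\asymp\frac{\min(1,\delta_k)}{\alpha k^{2\nu}},\qquad V_k\asymp A_k\min(1,\delta_k^{-2\mu}).$$

Thus $A_k\lesssim\alpha^{-\beta}|k|^{-\gamma}$, and both $A_k$ and $V_k$ have exactly this order for $|k|\le T$. Also $\sum_{k>T}A_k\lesssim TA_{\lfloor T\rfloor}$. Finally, $A_j\asymp A_k$ and $V_j\asymp V_k$ whenever $1\le k\le j\le2k$. These facts give (i) and (ii). Part (iv) follows from (i) and $\max_k A_k\lesssim\alpha^{-\beta}\max(1,T^{-\gamma})$.

In (iii), the term $k=0$ is $O(1)\lesssim\alpha^{1/2}V$. For $0<|k|\le\sqrt T$, the $k$th term is $O(A_k\delta_k^{\varepsilon/2})$, and $\delta_k\lesssim T^{-(a+\nu)/(2\mu)}$. If $\gamma>1$, the remaining terms sum to $O(T^{(1-\gamma)/2}V)$.

Part (v) follows by dominated convergence, first in $s$ and then in $k$. The factor $2\mu$ comes from integration by parts:
$$\int\frac{ds}{1+s^{2\mu}}=2\mu\int\frac{s^{2\mu}\,ds}{(1+s^{2\mu})^2}.\qquad∎$$

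For an integrable function or finite measure $v$, let $|v|_1=\int|v|$ and $|v|_2=\big(\sum_k(\int_{I_k}|v|)^2\big)^{1/2}$. Write $\|\cdot\|_p$ for the $L_p$ norm of a random variable. Implied constants may now depend on $p$.

**Lemma 2.** Let $p\ge2$, $x\in\{e,d\}$ and $\sigma(t)=|t-t^\circ|^{\varepsilon/2}+n^{-1/2}$. For non-random integrable $v$,
$$\|\langle v\xi_x\rangle\|_p\lesssim\frac{|v|_2}{\sqrt n}+\frac{|v|_1}n,\qquad\|\langle vU_x\rangle\|_p\lesssim\frac{|v|_2}n+\frac{|v|_1}{n^2}.$$
Also $\|\xi(t)\|_p\lesssim n^{-1/2}$, $\|\xi_d(t)\|_p\lesssim\sigma(t)/\sqrt n$ and $\|U_d(t)\|_p\lesssim\sigma(t)/n$.

*Proof of Lemma 2.* For a finite complex measure $v$, let $F(y)=\int e^{-ity}v(dt)$. Conditioning on $X$ and using (A1),
$$\mathbb E|F(Y)|^2\lesssim\sup_{y_0}\int|F(y)|^2e^{-(y-y_0)^2/2}dy\lesssim\iint e^{-(t-t')^2/2}|v|(dt)\,|v|(dt')\lesssim|v|_2^2 .$$
The last step is Young's inequality for sequences. Also $|F|\le|v|_1$. Moving the mass in each $I_k$ to $t_k$ increases neither norm. Bernstein's inequality now gives the first bound, for both choices of $x$.

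For the second, we integrate the exponential inequality of Giné, Latała and Zinn (2000); see also Giné and Nickl (2016, Theorem 3.4.8). It yields, for a bounded symmetric kernel $\kappa$ with $\mathbb E\kappa(y,Y)=0$ for all $y$,
$$\Big\|\sum_{j\ne l}\kappa(Y_j,Y_l)\Big\|_p\lesssim n\sup_y\|\kappa(y,Y)\|_2+\sup|\kappa| .$$
The kernel of $\langle vU_d\rangle$ is obtained by centering
$$\langle v(t)e^{-ity}(e^{ity'}-e^{it^\circ y'})\rangle$$
in both arguments. For $U_e$, omit $e^{it^\circ y'}$. By the previous paragraph, this kernel is $O(|v|_1)$, and its $L_2$ norm in either argument is $O(|v|_2)$, uniformly in the other. Centering, symmetrizing and taking real or imaginary parts preserve these bounds.

For the pointwise bounds, (A1) gives $\mathbb E|d_1(t)|^2\lesssim|t-t^\circ|^\varepsilon$. Apply Bernstein's inequality to $\xi$, $\xi_d$ and $n^{-1}\sum_j|d_j|$, and use
$$(n-1)U_d=n\,\xi\,\overline{\xi_d}-n^{-1}\sum_je_j\overline{d_j}.\qquad∎$$

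**Lemma 3.** The following hold uniformly in $\alpha\in\mathcal A_n$.

(i) For some $c>0$, $|\Delta_d(\alpha)-\Delta_d(\alpha^*)|\le n^{-c}M(\alpha)$ with overwhelming probability.

(ii) For each $\theta>0$, $N\le n^\theta V/n$ and $\mathrm{ISE}\ge n^{-\theta}M$ with overwhelming probability.

(iii) If $\gamma\le1$, then $\Delta_e(\alpha)-\Delta_e(\alpha^*)$ and $\mathrm{ISE}-M$ are $o_p(M)$.

(iv) If $\gamma>1$, then $\langle u|\xi_d|^2\rangle=o_p(M)$.

*Proof of Lemma 3.* Let $F(\alpha)$ be a continuously differentiable random function. Let $D(\alpha)>0$ be non-random and change by a bounded factor on unit intervals of $\log\alpha$, as $M$, $M^K$ and $V$ do. On such an interval, $\sup|F|\le\int(|F|+|\partial F|)\,d\log\alpha$. Since $O(\log n)$ intervals cover $\mathcal A_n$,
$$\Big\|\sup_{\mathcal A_n}\frac{|F|}D\Big\|_p\lesssim(\log n)^{1/p}\sup_{\mathcal A_n}\frac{\|F\|_p+\|\partial F\|_p}D .\tag{4.3}$$
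By Proposition 1(iii), $\partial$ multiplies each of $u$, $wu$ and $(1-w)\tilde\varphi$ by a bounded non-random function. The bounds of Lemma 2 depend only on the modulus of the weight, so they apply equally to the derivatives.

**Part (i):** For $\alpha\le\alpha'$, put $v=(u_\alpha-u_{\alpha'})\tilde h$. Then $|v|\le|\tilde\varphi_\alpha|(1-w_{\alpha'})|\tilde f|$, so
$$\int_{I_k}|v|\lesssim\sqrt{V_k(\alpha)B_k(\alpha')}.$$
The weight $(\partial u_\alpha)\tilde h$ obeys the same bounds with $\alpha'=\alpha$.

Split the frequencies at $|k|=\sqrt T$. On the high part, Lemma 1(i) gives
$$|u|_2\lesssim T^{-1/4}V,\qquad |v|_2\lesssim T^{-1/4}\sqrt{V(\alpha)B(\alpha')}.$$
The norms $|\cdot|_1$ satisfy the same bounds without the factor $T^{-1/4}$. On the low part, integrate the pointwise bounds of Lemma 2 using Lemma 1(iii), after applying Cauchy–Schwarz in the case of $v$. With $\eta(\alpha)=\alpha^{c_1}+n^{-1/2}$ and $c_1>0$ independent of $p$, we obtain
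$$\|\langle uU_d\rangle\|_p\lesssim\eta(\alpha)V(\alpha)/n,\qquad\|\langle v\overline{\xi_d}\rangle\|_p\lesssim\eta(\alpha)\sqrt{V(\alpha)B(\alpha')/n}.$$

By (1.2), $\eta\sqrt{V/n}\lesssim n^{-c_2}\sqrt M$ for some $c_2>0$. Take one of the two penalties to be $\alpha^*$, and recall that $M(\alpha^*)\le M(\alpha)$. Then $\Delta_d(\alpha)-\Delta_d(\alpha^*)$ and its derivative have $L_p$ norm $O(n^{-c_2}M(\alpha))$ for every $p$. Now (4.3) and Markov's inequality prove (i) with $c=c_2/2$.

**Part (ii):** The first assertion follows from $\|N\|_p\lesssim V/n$ and (4.3). For the second, write
$$|\xi|^2=\frac{n-1}nU_e+n^{-2}\sum_j|e_j|^2.$$
The last term deviates from its mean by $O(n^{-3/2})$ in $L_p$. Applying Lemma 2 to $N^K$ and $H^K$ gives, for every $K\ge0$,
$$\|\mathrm{ISE}^K-\mathbb E\,\mathrm{ISE}^K\|_p\lesssim\Big(\sqrt{\max_{|k|\ge K}V_k/V^K}+n^{-1/2}\Big)M^K .$$

For $K\ge1$ we have $\mathbb E\,\mathrm{ISE}^K\asymp M^K$, because $\sup_{t\notin I_0}|\tilde h(t)|<1$. Take $K=\lceil n^{\theta'}\rceil$ with $\theta'>0$. By Lemma 1(ii) and (4.3), with overwhelming probability,
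$$\mathrm{ISE}\ge\mathrm{ISE}^K\gtrsim M^K\gtrsim K^{-C}V/n\quad\text{on }\mathcal A_n.$$
Since $B\le2\,\mathrm{ISE}+2N$ and $N\le n^{\theta'}V/n$, it follows that $M\lesssim n^{(C+1)\theta'}\mathrm{ISE}$. Choose $\theta'$ small enough.

**Part (iii):** Repeat the argument of Part (i) for $\Delta_e$ without splitting the frequencies. By Lemma 1(iv), we may take $\eta(\alpha)=\log(e/\alpha)^{-1/2}+n^{-1/2}$. In the same way, the argument of Part (ii) with $K=0$ gives
$$\|N-\mathbb EN\|_p\lesssim\eta V/n,\qquad \|H\|_p\lesssim\eta\sqrt{BV/n}.$$
By (1.2), all these errors are $O((\log n)^{-1/2}M)$. Apply (4.3) with $p=4$.

**Part (iv):** Lemmas 1(iii) and 2 give $\|\langle u|\xi_d|^2\rangle\|_p\lesssim(\alpha^c+1/n)V/n$. Apply (1.2) and (4.3). ∎

**Lemma 4.** Let $\gamma>1$. Uniformly on $\mathcal A_n$,
$$N=W_nV/n+o_p(M),\qquad\langle u|\xi|^2\rangle=2\mu W_nV/n+o_p(M),$$
$$H=\operatorname{Re}\sum_{k\ne0}z_kZ_{n,k}+o_p(M).$$
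Here the coefficients $z_k=z_k(\alpha)=n^{-1/2}\langle\mathbf 1_{I_k}(1-w)\tilde\varphi\overline{\tilde f}\,\rangle$ are non-random, and
$$\sum_{k\ne0}|z_k|^2/p_k\lesssim BV/n\le M^2.\tag{4.4}$$

*Proof of Lemma 4.* By Cauchy–Schwarz, $n|z_k|^2\le V_kB_k\lesssim p_kVB_k$, which gives (4.4).

If $\xi(t)$ is replaced by $\xi(t^\circ)$, the three quantities become
$$n^{-1}\sum_{k\ne0}V_k|Z_{n,k}|^2,\qquad n^{-1}\sum_{k\ne0}A_k|Z_{n,k}|^2,\qquad\operatorname{Re}\sum_{k\ne0}z_kZ_{n,k}.$$
The first two are at most a constant times $W_nV/n$. By Lemma 3(iv) and Cauchy–Schwarz, the replacement therefore changes each quantity by $o_p(M)$.

For $\alpha\ge n^{-1/4}$, the first two expansions now follow from (1.2). For smaller $\alpha$, Lemma 1(v) and dominated convergence give
$$\sum_{k\ne0}\ \sup_{\alpha\le n^{-1/4}}\big(|V_k/V-p_k|+|A_k/V-2\mu p_k|\big)\to0 .$$
Since $\mathbb E|Z_{n,k}|^2=1$, this completes the proof. ∎
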